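# A Dichotomy for QSDP with a Fixed Block Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic term and the linear constraints of a quadratic semidefinite program (QSDP) still make sense when each entry of the unknown is replaced by a $k\times k$ block. This gives a family of problems in which only $k$, the cost and the right-hand side vary. We classify all such convex families, assuming that a strictly feasible primal–dual pair is given. Three explicit types can be solved, in exact arithmetic, with one factorization of a linear system and $O(\log(1/\varepsilon))$ spectral decompositions. Every other family is as hard as general SDP: any SDP with a given strictly feasible pair reduces, up to an error $\varepsilon$, to a single member of polynomial size and conditioning. All constants depend on the family. The proof studies limits of the scaled space of search directions.

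**Keywords:** semidefinite programming, quadratic term, block pattern, scaling, reduction, dichotomy

**AMS subject classification:** 90C22, 90C20, 90C60

## 1. Introduction

A semidefinite program (SDP) minimizes a linear function over the positive semidefinite matrices in an affine space. Nie and Yuan [9] studied the extension

$$\min\ \langle C,X\rangle+\tfrac12\langle X,\varphi(X)\rangle\quad\text{s.t.}\quad\langle A_i,X\rangle=b_i,\ \ i=1,\dots,m,\quad X\succeq0, \tag{1.1}$$

where the operator is written as

$$\varphi(X)=\sum_{i=1}^lH_i^1XH_i^2. \tag{1.2}$$

For matrices of order $n$, their method solves $O(\sqrt n\log(1/\varepsilon))$ linear systems, whatever $\varphi$ and the $A_i$ are. The recent SDP solvers of [12] make the steps cheaper, but still take about $\sqrt n$ of them.

Some problems of this form need no such iteration. If $\varphi(X)=X$ and $m=0$, one eigendecomposition suffices [4]. If $\varphi=0$ and $X$ is a $2\times2$ block matrix whose diagonal blocks, or whose off-diagonal blocks, are prescribed, the solution comes from a singular value decomposition (SVD) [2,10]. Closed forms for other nearness problems are given in [8], and the operator $HXH$ receives special treatment in [13]. On the other hand, Gillis and Sharma [3] report that no general exact procedure is known for the semidefinite Procrustes problem, where $\varphi(X)=HX+XH$.

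These results concern particular formulas. We ask which formulas (1.2), with which constraints, remain easy as the matrices grow, and we give a complete classification.

We work over the complex numbers and return to real data below. Let $M_d$ be the space of $d\times d$ matrices, with $\langle X,S\rangle=\mathrm{Tr}(X^*S)$, Frobenius norm $\|\cdot\|$, spectral norm $\|\cdot\|_2$ and matrix units $E_{ab}$.

**Assumption 1.** The operator $\varphi$ on $M_d$ satisfies $\varphi(X^*)=\varphi(X)^*$ and $\langle X,\varphi(X)\rangle\ge0$ for all $X\in M_d$. The space $\mathcal A=\mathrm{span}\{A_1,\dots,A_m\}$ is closed under $A\mapsto A^*$.

We call $(\varphi,\mathcal A)$ a *pattern* of order $d$, and put

$$\mathcal D=\mathcal A^\perp,\qquad\mathcal N=\mathcal D\cap\ker\varphi,\qquad q(X)=\begin{cases}\langle X,\varphi(X)\rangle,&X\in\mathcal D,\\+\infty,&X\notin\mathcal D.\end{cases}$$

Patterns with the same $q$ are identified. To pass from entries to $k\times k$ blocks, replace each $H_i^j$ by $H_i^j\otimes I_k$ and $\mathcal A$ by $\mathcal A\otimes M_k$. The new pattern has the form

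$$q_k\Big(\sum_{a,b}X^{ab}\otimes E_{ab}\Big)=\sum_{a,b}q(X^{ab}). \tag{1.3}$$

As in [9], a strictly feasible primal–dual pair is part of the input. Denote its primal matrix by $G\succ0$ and, from now on, its dual slack by $C\succ0$. Up to an additive constant the problem becomes

$$(\mathrm{QSDP}_k)\qquad\min\ f(X)=\langle C,X\rangle+\tfrac12q_k(X-G)\quad\text{s.t.}\quad X\succeq0.$$

A point is *$\varepsilon$-optimal* if it is feasible and its value is within $\varepsilon$ of the minimum.

For subspaces $U,W\subseteq\mathbb C^d$, write $[U,W]=\mathrm{span}\{uw^*,wu^*:u\in U,\ w\in W\}$.

**Definition 2.** A pattern is *elementary* if it is of one of the following types.

* **Type I.** There are subspaces $K\subseteq F$ with $[K,F]\subseteq\mathcal N$, $[K^\perp,F^\perp]\subseteq\mathcal A$, $\mathcal N\perp[K^\perp,K^\perp]$ and $\mathcal A\perp[F,F]$.
* **Type II.** There are subspaces $U_1,U_2$ with $[U_1,U_1]+[U_2,U_2]\subseteq\mathcal N$ and $[U_1^\perp,U_2^\perp]\subseteq\mathcal A$.
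* **Type III.** There are subspaces $U_1,U_2$ with $[U_1,U_2]\subseteq\mathcal N$ and $[U_1^\perp,U_1^\perp]+[U_2^\perp,U_2^\perp]\subseteq\mathcal A$.

We compare $(\mathrm{QSDP}_k)$ with the real problem

$$(\mathrm{SDP})\qquad\min\ \langle C,Y\rangle\quad\text{s.t.}\quad Y=G+\sum_{a=1}^ry_ap_ap_a^{\mathrm T}\succeq0,\quad y\in\mathcal Y.$$

Here $\mathcal Y$ is a subspace of $\mathbb R^r$, the $p_a$ lie in $\mathbb R^n$, and $p_a=e_a$ for $a\le n$. Its conditioning is measured by a number $\beta\ge1$ such that

$$\beta^{-1}I\preceq G,C\preceq\beta I,\qquad\|p_a\|\le\beta,\qquad\|y\|\le\beta\Big\|\sum_ay_ap_ap_a^{\mathrm T}\Big\|\quad(y\in\mathcal Y). \tag{1.4}$$

Every SDP with a given strictly feasible primal–dual pair has this form with $r\le n(n+1)/2$: use the vectors $e_a$ and $e_a+e_b$, $a<b$. For linear programs and for the dual of the max-cut relaxation, $r=n$.

**Theorem 3.** *A pattern satisfying assumption 1 is either elementary or universal (as defined in section 2), and never both. The constants below depend only on the pattern.*

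(a) *If the pattern is elementary, then in exact arithmetic an $\varepsilon$-optimal point of $(\mathrm{QSDP}_k)$ can be found with one factorization of a linear system in $O(k^2)$ unknowns and $O(\log(2+\langle C,G\rangle/\varepsilon))$ further operations. Each operation is a solve with this factorization, or a sum, product, inversion or spectral decomposition of matrices of order $O(k)$. For types II and III, $O(1)$ operations give an exact solution.*

(b) *If the pattern is universal, there are constants $k_0,c$ with the following property. For every* (SDP) *satisfying (1.4) and every $0<\varepsilon\le1$, there are an instance of $(\mathrm{QSDP}_{k_0r})$ and an affine map that takes its $\varepsilon/4$-optimal points to $\varepsilon$-optimal points of* (SDP)*. The two data matrices of the instance, and their inverses, have spectral norm at most $(2r\beta/\varepsilon)^c$. The instance and the map are computed by $O(1)$ matrix operations of order $O(r)$ from the data and from one matrix of fixed size, which depends only on the pattern and on $r,\beta,\varepsilon$.*

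Thus a method with the guarantee in (a) for any one non-elementary pattern would give a similar method for all SDPs. Part (b) is a reduction and asserts no lower bound for SDP itself.

**Corollary 4.** *A pattern satisfying assumption 1 is elementary if and only if:*

(a) *when $\mathcal A=0$ (no constraints), $\varphi$ has the same kernel as $X\mapsto\Pi X\Pi$ for some orthogonal projector $\Pi$;*

(b) *when $\mathcal N=0$ (strictly convex objective), $\mathcal D=[F,F]$ for some $F$;*

(c) *when $\mathcal A$ contains a positive definite matrix (bounded feasible sets), $\mathcal N=\mathcal D=[U_1,U_2]$ for some $U_1,U_2$ with $U_1\cap U_2=0$.*

*Proof.* In (a), type I means $F=\mathbb C^d$ and $\mathcal N=[K,\mathbb C^d]$, and the other types force $\mathcal N=M_d$. In (b), type I means $K=0$ and $\mathcal D=[F,F]$, and the other types force $\mathcal D=0$. In (c), $\mathcal D$ contains no $xx^*\ne0$, so types I and II force $\mathcal D=0$. Type III then means $U_1\cap U_2=0$ and

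$$[U_1,U_2]\subseteq\mathcal N\subseteq\mathcal D\subseteq[U_1,\mathbb C^d]\cap[U_2,\mathbb C^d]=[U_1,U_2].\qquad\square$$

Nie and Yuan observed that $XE_{11}+E_{11}X$ cannot be written as $\sum H_i^{\mathrm T}XH_i$. That distinction does not govern difficulty. With $d=2$ and no constraints, their operator and $E_{11}XE_{11}+E_{22}XE_{22}$ are both universal. So is the linear problem whose only constraint prescribes the sum of the two diagonal blocks.

If the $H_i^j$ and $A_i$ are real, theorem 3 also holds for real symmetric instances, with the subspaces of definition 2 still taken in $\mathbb C^d$. Indeed, for real data, passing to $\mathrm{Re}\,X$ does not increase $f$. Conversely, let $\Omega=E_{21}-E_{12}\in M_2$. The map $X\mapsto\mathrm{Re}\,X\otimes I_2+\mathrm{Im}\,X\otimes\Omega$ turns a complex instance into a real one, doubling $k$ and $f$. Averaging a real point with its congruence by $I\otimes\Omega$ puts it in the range of this map and does not increase $f$.

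The form of the question is borrowed from Schaefer's dichotomy for satisfiability [11]. Reductions of general problems to structured ones are known for linear programs [5] and linear systems [7]. We know of no earlier classification of this kind for QSDP, even when $\varphi=0$.

Section 2 defines simulation of one pattern by another, and section 3 studies patterns given by graphs. Sections 4 and 5 contain the classification, first for $\varphi=0$ and then in general. Section 6 proves part (b) of theorem 3, and section 7 gives the algorithm for part (a).

## 2. The direction space and its scalings

The search directions of a feasible primal–dual method lie in

$$\Gamma=\{(X,\varphi(X)+A):X\in\mathcal D,\ A\in\mathcal A\};$$

compare [9, (6.1)–(6.2)] and the monotone subspaces of [6]. This space has dimension $d^2$ and is closed under $(X,S)\mapsto(X^*,S^*)$. On it, $\langle X,S\rangle=q(X)\ge0$.

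Conversely, every $*$-closed subspace of dimension $d^2$ on which $\langle X,S\rangle\ge0$ comes from a pattern. Polarization gives $\langle X,S'\rangle=\langle S,X'\rangle$ for any two of its elements. Hence the first components are orthogonal to $\mathcal A=\{S:(0,S)\in\Gamma\}$, and they fill $\mathcal A^\perp$ by a dimension count. Let $\varphi(X)$ be the component of $S$ in $\mathcal A^\perp$, and let $\varphi=0$ on $\mathcal A$.

We therefore denote a pattern by $\Gamma$, and its block version (1.3) by $\Gamma^{(k)}=\Gamma\otimes M_k$. The *dual* pattern is $\{(S,X):(X,S)\in\Gamma\}$. Since $\mathcal N=\{X:(X,0)\in\Gamma\}$, duality exchanges $\mathcal N$ with $\mathcal A$, and type II with type III. A $*$-closed subspace $\mathcal L\subseteq M_d$ is regarded as the *linear pattern* $\mathcal L\times\mathcal L^\perp$. It has $\mathcal N=\mathcal D=\mathcal L$, and its dual is $\mathcal L^\perp$.

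For invertible $T$, define the scaled pattern

$$\Gamma_T=\{(T^{-1}XT^{-*},T^*ST):(X,S)\in\Gamma\}.$$

Its form is $q(TXT^*)$. This is the transformation [9, (3.1)], with $T$ in place of $W^{1/2}$.

Let $\iota$ place a matrix, or a pair of matrices, in the leading corner of larger zero matrices. We write $\Gamma\xrightarrow{\delta,\Lambda}\Gamma'$ if some $T$ with $\|T^{\pm1}\|_2\le\Lambda$ satisfies

$$\mathrm{dist}(\iota z,\Gamma_T)\le\delta\|z\|\quad\text{for all }z\in\Gamma'. \tag{2.1}$$

We say that $\Gamma$ *simulates* $\Gamma'$ if there is a $k$ such that, for every $\delta>0$, $\Gamma^{(k)}\xrightarrow{\delta,\Lambda}\Gamma'$ for some $\Lambda$. Let $\mathrm{Diag}_m$ be the space of diagonal matrices of order $m$. A pattern is *universal* if it simulates $\mathrm{Diag}_3$.

**Lemma 5.**

(a) *The relation $\Gamma\xrightarrow{\delta,\Lambda}\Gamma'$ persists when both patterns are replaced by their duals, or by their block versions with the same $k$.*

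(b) *If $\Gamma\xrightarrow{\delta_1,\Lambda_1}\Gamma'\xrightarrow{\delta_2,\Lambda_2}\Gamma''$ and $\delta_2\le1$, then $\Gamma\xrightarrow{\delta,\Lambda}\Gamma''$ with $\delta=\delta_2+2\Lambda_2^4\delta_1$ and $\Lambda=\Lambda_1\Lambda_2$. In particular, simulation is transitive.*

(c) *If $\Gamma$ simulates $\Gamma'$, one can take $\Lambda=(2/\delta)^{c_0}$ for $0<\delta\le1$, with $c_0$ independent of $\delta$.*

*Proof.* For (a), use $T^{-*}$ and $T\otimes I_k$ respectively. In the second case, squared distances add over the coefficients of the $E_{ab}$.

For (b), let $T_1,T_2$ be the two scalings, and let $z\in\Gamma''$ have norm 1. Approximate $\iota z$ by $z'\in\Gamma'_{T_2}$, so that $\|z'\|\le2$. Undoing $T_2$ gives an element of $\Gamma'$ of norm at most $2\Lambda_2^2$. Approximate it in $\Gamma_{T_1}$ and scale by $T_2\oplus I$. The result lies in $\Gamma_{T_1(T_2\oplus I)}$, within $2\Lambda_2^4\delta_1$ of $\iota z'$.

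For (c), the infimum of the admissible $\Lambda$ is a finite, monotone function of $1/\delta$. It is semialgebraic by the Tarski–Seidenberg theorem, and a semialgebraic function of one variable grows at most polynomially [1, section 2.6]. □

For an injective matrix $V$, the *restriction* of $\Gamma$ along $V$ is the pattern with form $q(VYV^*)$. Its constraint space is $V^*\mathcal AV$, so its direction space is

$$\{(Y,V^*SV):(VYV^*,S)\in\Gamma\}. \tag{2.2}$$

For a surjective matrix $P$, the *projection* of $\Gamma$ by $P$ is obtained by dualizing, restricting along $P^*$, and dualizing again. It replaces $\mathcal N$ and $\mathcal D$ by $P\mathcal NP^*$ and $P\mathcal DP^*$.

**Lemma 6.** *A pattern simulates, with $k=1$, its restrictions, its projections, and the linear patterns $\mathcal D$ and $\mathcal N$.*

*Proof.* Complete $V$ to an invertible matrix $[V,V_0]$ and let $T=[V,tV_0]$. The scaled image of $(VYV^*,S)$ tends to $\iota(Y,V^*SV)$ as $t\to0$. Applying this to a basis of (2.2) proves the claim for restrictions. The scaling $T=tI$ replaces $\varphi$ by $t^4\varphi$, which gives $\mathcal D$ in the limit. The other two claims follow by duality. □

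The next lemma expresses (2.1) in terms of $q$. We write $X_\bullet$ for the leading $n\times n$ block of $X$.

**Lemma 7.** *Let $\mathcal L\subseteq M_n$ be a linear pattern and let $\delta\le1$. Suppose that $\mathrm{dist}(\iota z,\Gamma)\le\delta\|z\|$ on $\mathcal L\times\mathcal L^\perp$. Then for every $Y\in\mathcal L$ there is an $X$ with*

$$\|X-\iota Y\|\le\delta\|Y\|,\qquad q(X)\le2\delta\|Y\|^2. \tag{2.3}$$

*Moreover, every $X\in\mathcal D$ satisfies*

$$\mathrm{dist}(X_\bullet,\mathcal L)\le\delta\|X\|+\sqrt{2\delta q(X)}. \tag{2.4}$$

*Proof.* For (2.3), approximate $(\iota Y,0)$ by $(X,S)\in\Gamma$ and use $q(X)=\langle X,S\rangle$.

For (2.4), let $R\in\mathcal L^\perp$ have norm 1 and approximate $(0,\iota R)$ by $(X',S')\in\Gamma$. Then $q(X')\le2\delta$, so $|\langle S',X\rangle|=|\langle\varphi(X'),X\rangle|\le\sqrt{2\delta q(X)}$. Replacing $S'$ by $\iota R$ changes the left side by at most $\delta\|X\|$. □

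## 3. Graph patterns and their properties

Symmetric weights $w_{ij}\in[0,\infty]$ define a pattern with form $\sum w_{ij}|Y_{ij}|^2$, where $\infty\cdot0=0$. Its direction space is a sum of orthogonal lines and depends continuously on the weights. If all weights are $0$ or $\infty$, we call the pattern a *graph* and write $i\sim j$ when $w_{ij}=0$. Vertex $i$ is *looped* if $i\sim i$. Thus $\mathrm{Diag}_3$ consists of three looped, pairwise non-adjacent vertices. Its dual is the triangle without loops.

Given nonzero vectors $x_1,\dots,x_m$, restrict $\Gamma^{(m)}$ along $[x_1\otimes e_1,\dots,x_m\otimes e_m]$. This gives the weights

$$w_{ij}=q(x_ix_j^*). \tag{3.1}$$

By lemmas 5(b) and 6, $\Gamma$ simulates every limit of such weighted patterns with $m$ fixed.

Now let $\mathcal L$ be linear. After a permutation, $\mathcal L^{(m)}$ consists of the $m\times m$ block matrices whose blocks range independently over $\mathcal L$. We may restrict or project the $m$ copies of $\mathbb C^d$ one at a time. Each operation acts on one block row and column and keeps the blocks independent. When all copies have dimension one, the result is a graph. In particular, for nonzero $x_1,\dots,x_m$, the pattern $\mathcal L$ simulates the two graphs

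$$\text{(R)}\quad i\sim j\iff x_ix_j^*\in\mathcal L,\qquad\qquad\text{(P)}\quad i\sim j\iff x_i^*\mathcal Lx_j\ne\{0\}.$$

Apply these rules to a graph, using all the unit vectors and $e_x+e_y$. We see that a graph simulates its extension by either of the following vertices.

* The vertex $x\wedge y$ is adjacent to the common neighbours of $x$ and $y$. It is looped exactly when $x\sim x$, $y\sim y$ and $x\sim y$.
* The vertex $x\vee y$ is adjacent to the neighbours of $x$ and to those of $y$. It is looped exactly when at least one of these three relations holds.

**Lemma 8.** *A universal pattern simulates every graph, and its dual is universal. In particular, the triangle without loops is universal.*

*Proof.* Projecting $\mathrm{Diag}_3$ by $[e_1,e_2,e_1+e_2]$ gives $\{X\in M_2:X_{12}=X_{21}\}$. Rule (R) with $x_j=(1,j)^{\mathrm T}$ then gives $\mathrm{Diag}_m$ for any $m$.

Rule (P), applied to $\mathrm{Diag}_m$ and zero–one vectors, makes two vertices adjacent when their supports meet. Every graph with all loops arises in this way: assign to each vertex the set of its edges, including its loop. To obtain an arbitrary graph, first replace each unlooped vertex by two looped, non-adjacent copies, and then merge them with $\wedge$.

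In particular, a universal pattern simulates the dual of $\mathrm{Diag}_3$. Now apply lemma 5(a). □

**Lemma 9.** *Let $a,b$ be looped, non-adjacent vertices of a graph that is not universal. Then any two neighbours of $a$, distinct or not, are adjacent.*

*Proof.* If $x,x'$ are looped, non-adjacent neighbours of $a$, then $a\wedge x$, $a\wedge x'$ and $b$ form $\mathrm{Diag}_3$. It remains to exclude an unlooped neighbour $y$ of $a$. Add the following vertices in order.

1. $z=y\wedge a$ is unlooped, with $z\sim a$ and $z\not\sim b$.
2. $u=z\vee b$ is looped, with $u\sim a$ and $u\not\sim z$.
3. $x=a\wedge u$ is looped, with $x\sim a$, $x\not\sim z$ and $x\not\sim b$.
4. A second vertex $x'=z\vee b$ is looped, with $x'\sim a$. Since it is added after $x$, step 3 gives $x'\not\sim x$.

The extended graph is still not universal, and it contradicts the first sentence of the proof. □

## 4. The linear case

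Two consequences of non-universality are needed.

**Lemma 10.** *If $\mathcal L$ is not universal, every positive semidefinite matrix in $\mathcal L$ is a sum of matrices $xx^*\in\mathcal L$.*

*Proof.* Suppose that an extreme ray $X$ of the cone of these matrices has rank at least two. A Hermitian $Z\in\mathcal L$ supported on the range of $X$ satisfies $X\pm tZ\succeq0$ for small $t$, so it is a multiple of $X$. Hence $\mathcal L$ has a restriction equal to $\mathbb CI$, of order at least two.

Apply (P) to the vectors $e_1,e_2,e_1+e_2,e_1-e_2$. All four vertices are looped, the first two are non-adjacent, and the last two are non-adjacent neighbours of the first. This contradicts lemma 9. □

**Lemma 11.** *Let $\mathcal L$ be non-universal. Partition matrices into $3\times3$ blocks, the middle diagonal block being a scalar. Suppose that some $Z\in\mathcal L$ has $Z_{22}=1$ and zero blocks $Z_{23},Z_{32},Z_{33}$. Then some $Z\in\mathcal L$ has $Z_{22}=1$ and vanishes in the whole third block row and column.*

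*Proof.* We reduce $\mathcal L^{(3)}$ to a graph in two ways. Both finish with the first copy of $\mathbb C^d$ before treating the second, and with the second before the third. In the first procedure, we treat a copy by projecting away part 1 and then restricting to part 2. In the second, we restrict to parts 1 and 2 and then project away part 1.

By hypothesis, all vertices of the first graph are looped. If the conclusion fails, no vertex of the second graph is looped.

Consider the block between copies $i<j$. In both procedures its rows are treated before its columns. In both, therefore, $i\sim j$ holds exactly when some $Z\in\mathcal L$ has zero third block row, $Z_{23}=0$ and $Z_{22}=1$. If there is no such $Z$, the first graph is $\mathrm{Diag}_3$. If there is one, the second graph is the triangle without loops. Either outcome makes $\mathcal L$ universal. □

**Theorem 12.** *A non-universal linear pattern $\mathcal L$ has one of the following properties.*

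(i) *There are subspaces $U_1,U_2$, neither containing the other, with $[U_1,U_1]+[U_2,U_2]\subseteq\mathcal L$ and $\mathcal L\perp[U_1^\perp,U_2^\perp]$.*

(ii) *$\mathcal L^\perp$ has property* (i).

(iii) *There is a subspace $U$ with $[U,U]\subseteq\mathcal L$ and $\mathcal L\perp[U^\perp,U^\perp]$.*

*Proof.* Suppose first that there are vectors $a,b$ with $aa^*,bb^*\in\mathcal L$ and $ab^*\notin\mathcal L$. Put

$$U_1=\{x:xa^*\in\mathcal L\},\qquad U_2=\{x:xb^*\in\mathcal L\}.$$

Then $a\in U_1\setminus U_2$ and $b\in U_2\setminus U_1$. Rule (R) and lemma 9 give $[U_i,U_i]\subseteq\mathcal L$.

Take $\alpha\in U_2^\perp$ and $\gamma\in U_1^\perp$ with $\alpha^*a\ne0$ and $\gamma^*b\ne0$. In $\mathcal L^{(4)}$, restrict two copies along $a$ and $b$, and then project the other two by $\alpha^*$ and $\gamma^*$. The four vertices $a,b,\alpha,\gamma$ are looped. By the definition of $U_1$ and $U_2$,

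$$\alpha\sim a,\qquad\alpha\not\sim b,\qquad\gamma\not\sim a.$$

Lemma 9, applied to the pair $\alpha,b$, shows that $\gamma$ is not a neighbour of $\alpha$. Thus $\alpha^*\mathcal L\gamma=\{0\}$. The admissible $\alpha$ and $\gamma$ are dense in $U_2^\perp$ and $U_1^\perp$, so (i) holds.

By lemma 8, $\mathcal L^\perp$ is also non-universal. If it has such a pair $a,b$, then (ii) holds.

Now suppose that neither space has such a pair. Let $U$ be the span of all $x$ with $xx^*\in\mathcal L$. Then $[U,U]\subseteq\mathcal L$, and by lemma 10 every positive semidefinite element of $\mathcal L$ has range in $U$. We may assume $U\ne\mathbb C^d$. Let $\mathcal L'$ be the projection of $\mathcal L$ to $U^\perp$, which is again non-universal.

We claim that $\mathcal L'$ contains no nonzero positive semidefinite matrix. Otherwise lemma 10 gives $xx^*\in\mathcal L'$ for a unit vector $x\in U^\perp$. Apply lemma 11 with the parts $U$, $\mathbb Cx$ and their orthogonal complement. It gives $Z\in\mathcal L$ supported on $U\oplus\mathbb Cx$ with $x^*Zx=1$. Adding a large multiple of the projector onto $U$ to $Z+Z^*$ produces a positive semidefinite element of $\mathcal L$ whose range is not in $U$. This contradiction proves the claim.

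By the separation theorem, some positive definite matrix on $U^\perp$ is orthogonal to $\mathcal L'$. It belongs to $\mathcal L^\perp$. By lemma 10, $U^\perp$ is spanned by vectors $x$ with $xx^*\in\mathcal L^\perp$. Since $\mathcal L^\perp$ has no pair $a,b$ as above, $[U^\perp,U^\perp]\subseteq\mathcal L^\perp$. This is (iii). □

## 5. The quadratic term

Theorem 12 applies to both $\mathcal N$ and $\mathcal D$. The next lemma links these two spaces.

**Lemma 13.** *Let $\Gamma$ be non-universal.*

(a) *If $xx^*\in\mathcal N$ and $xy^*,yy^*\in\mathcal D$, then $xy^*\in\mathcal N$.*

(b) *If $aa^*,bb^*\in\mathcal D$ and $ab^*\notin\mathcal D$, then $aa^*\in\mathcal N$.*

*Proof.* (a) Suppose $q(xy^*)>0$, and put $x_i=t^{1/4-i}(x+t^{2i}y)$ for $i=1,2,3$. Modulo $\mathcal N$,

$$x_ix_j^*\equiv t^{1/2-i-j}\big(t^{2i}yx^*+t^{2j}xy^*+t^{2i+2j}yy^*\big).$$

As $t\downarrow0$, the weights (3.1) tend to $0$ for $i=j$ and to $\infty$ for $i\ne j$. The limit is $\mathrm{Diag}_3$.

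(b) Suppose $q(aa^*)>0$, and use the vectors $t^2a$, $t^{-1}a$, $tb$ in (3.1). In the limit, vertices 1 and 3 are looped and non-adjacent, and vertex 2 is an unlooped neighbour of vertex 1. This contradicts lemma 9. □

**Theorem 14.** *A pattern that is not universal is elementary.*

*Proof.* By lemma 6, theorem 12 applies to $\mathcal N$ and to $\mathcal D$. There are four cases.

*Case 1: $\mathcal N$ has property* (i). Take $\alpha\in U_2^\perp\setminus U_1^\perp$ and $\gamma\in U_1^\perp\setminus U_2^\perp$, and project the two copies in $\Gamma^{(2)}$ by $\alpha^*$ and $\gamma^*$. The new space $\mathcal N$ is $\mathrm{Diag}_2$. If $\alpha^*\mathcal D\gamma\ne\{0\}$, the new space $\mathcal D$ is $M_2$, which contradicts lemma 13(a). By density, $[U_1^\perp,U_2^\perp]\subseteq\mathcal A$, so $\Gamma$ is of type II.

*Case 2: $\mathcal D$ has property* (i). For $a\in U_1\setminus U_2$ and $b\in U_2\setminus U_1$, the matrix $ab^*$ is not orthogonal to $[U_1^\perp,U_2^\perp]$, so it is not in $\mathcal D$. Lemma 13(b) gives $aa^*,bb^*\in\mathcal N$. By density and polarization, $[U_i,U_i]\subseteq\mathcal N$. Again $\Gamma$ is of type II.

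*Case 3: $\mathcal D$ or $\mathcal N$ has property* (ii). Then case 1 or case 2 applies to the dual pattern, so $\Gamma$ is of type III.

*Case 4: both have property* (iii). Let $K$ and $F$ be the subspaces belonging to $\mathcal N$ and $\mathcal D$. The two orthogonality conditions of type I hold. For $x\in K$ we have $xx^*\in\mathcal D\perp[F^\perp,F^\perp]$, so $K\subseteq F$. Lemma 13(a) gives $[K,F]\subseteq\mathcal N$. In the dual pattern, $F^\perp$ and $K^\perp$ play the roles of $K$ and $F$, and the same lemma gives $[F^\perp,K^\perp]\subseteq\mathcal A$. Hence $\Gamma$ is of type I. □

For the converse we need an estimate for type I. Let $\Pi$ be the orthogonal projector onto $K^\perp$. The map $X\mapsto\Pi X\Pi$ vanishes on $\mathcal N$, and its kernel in $[F,F]\subseteq\mathcal D$ is $[K,F]\subseteq\mathcal N$. Hence there are constants $0<c_1\le c_2$ with

$$q(X)\ge c_1\|\Pi X\Pi^*\|^2\ \ \text{for all }X,\qquad q(X)\le c_2\|\Pi X\Pi^*\|^2\ \ \text{for }X\in[F,F]. \tag{5.1}$$

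**Theorem 15.** *An elementary pattern is not universal.*

*Proof.* Each type passes to $(\Gamma^{(k)})_T$, with every subspace $U$ replaced by $T^{-1}(U\otimes\mathbb C^k)$. Suppose that a sequence of such patterns satisfies (2.1) for $\mathrm{Diag}_3$, with $\delta\to0$. We suppress the index of the sequence.

By (2.3), there are $X_i\to e_ie_i^*$ with $q(X_i)\to0$, for $i=1,2,3$. We will find, along a subsequence, $i\ne j$ and vectors $u\to e_i$, $v\to e_j$ with $q(uv^*)$ bounded. This contradicts (2.4).

For types II and III, let $Q_1,Q_2$ be the projectors onto $U_1^\perp,U_2^\perp$. In type II we have $Q_1X_iQ_2=0$, so $\|Q_1e_i\|\,\|Q_2e_i\|\to0$. Along a subsequence, two of the three vectors approach the same subspace $U_1$ or $U_2$. Their projections $u,v$ onto it satisfy $q(uv^*)=0$.

In type III we have $Q_1X_1Q_1=Q_2X_2Q_2=0$. We can therefore take $u\in U_1$ and $v\in U_2$ approaching $e_1$ and $e_2$, and again $q(uv^*)=0$.

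In type I, (5.1) holds along the sequence with the same constants, with $\Pi$ replaced by $R=(\Pi\otimes I_k)T$. The kernel of $R$ is the new $K$. Split $F\cap K^\perp=W_-\oplus W_+$ using the right singular vectors of $R$ on this space, with singular values at most 1 in $W_-$ and greater than 1 in $W_+$. Put $U=K\oplus W_-$, and let $Q$ be the projector onto $U^\perp$.

For $X\in\mathcal D$, the compression of $X$ to $K^\perp$ is supported on $F\cap K^\perp$. Therefore

$$c_1\|QXQ\|^2\le c_1\|RXR^*\|^2\le q(X).$$

Thus $Qe_i\to0$. The projections $u,v$ of $e_1,e_2$ onto $U$ satisfy $q(uv^*)\le c_2\|Ru\|^2\|Rv\|^2\le c_2$. □

Theorems 14 and 15 prove the first assertion of theorem 3.

## 6. The reduction from SDP

Fix an instance of (SDP) and let $P=[p_1,\dots,p_r]$. Let $B$ be the orthogonal projector onto $\mathcal Y^\perp$, and put

$$\mathcal C=\{\mathrm{diag}(y):y\in\mathbb C^r,\ By=0\},\qquad\mathcal L=P\mathcal CP^{\mathrm T}.$$

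**Lemma 16.** *For a universal $\Gamma$ there are constants $k_0,c'$, independent of the instance, such that $\Gamma^{(k_0r)}\xrightarrow{\delta,\Lambda}\mathcal L$ for all $0<\delta\le1$, with $\Lambda=(2r\beta/\delta)^{c'}$.*

*Proof.* We pass through the fixed linear pattern

$$\mathcal T=\{X\in M_4:X_{12}=X_{21},\ X_{34}=X_{43}=0\}.$$

The block diagonal matrices with four $2\times2$ blocks form a graph. Its projection by $[e_1,e_3\mid e_2,e_3\mid e_1,e_4\mid e_1+e_2,e_4]$ is $\mathcal T$. By lemmas 5, 6 and 8, there are $k_0,c_0$ such that

$$\Gamma^{(k_0r)}\xrightarrow{\ t,\ (2/t)^{c_0}\ }\mathcal T^{(r)},\qquad0<t\le1. \tag{6.1}$$

Next let $D=\mathrm{diag}(1,\dots,r)$, and let $\mathbf 1$ be the vector of ones. Stack $I,D,B,e_1\mathbf 1^{\mathrm T}$ to form a $4r\times r$ matrix $V$. The distance $\sigma$ from $VZV^{\mathrm T}$ to $\mathcal T^{(r)}$ satisfies

$$\sigma^2=\tfrac12\|ZD-DZ\|^2+\|BZ\mathbf 1\|^2+\|BZ^{\mathrm T}\mathbf 1\|^2.$$

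It vanishes for $Z\in\mathcal C$. In general, write $Z=\mathrm{diag}(z)+Z'$, where $Z'$ has zero diagonal. Then $\|Z'\|\le\sqrt2\,\sigma$ and $\|Bz\|\le(1+\sqrt{2r})\sigma$, so $\mathrm{dist}(Z,\mathcal C)\le4\sqrt r\,\sigma$.

Thus the map taking $Z$ to the component of $VZV^{\mathrm T}$ orthogonal to $\mathcal T^{(r)}$ has kernel $\mathcal C$, and its nonzero singular values are at least $1/(4\sqrt r)$. Passing to the adjoint, every $R\in\mathcal C^\perp$ equals $V^{\mathrm T}SV$ for some $S\perp\mathcal T^{(r)}$ with $\|S\|\le4\sqrt r\|R\|$.

Complete $V$ by unit vectors to a unit triangular matrix $\bar V$. Then $\|\bar V^{\pm1}\|_2\le4r$. For $Z\in\mathcal C$, scaling $(VZV^{\mathrm T},S)$ by $\bar V(I_r\oplus tI)$ gives $\iota(Z,R)$ with error at most $64r^3t\|R\|$. Hence

$$\mathcal T^{(r)}\xrightarrow{\ 64r^3t,\ 4r/t\ }\mathcal C,\qquad0<t\le1. \tag{6.2}$$

Finally, complete $P$ by unit rows to a unit triangular matrix $\bar P$, so that $\|\bar P^{\pm1}\|_2\le2r\beta$. Let $(Y,R)\in\mathcal L\times\mathcal L^\perp$. By (1.4), $Y=PZP^{\mathrm T}$ with $Z\in\mathcal C$ and $\|Z\|\le\beta\|Y\|$. Also $P^{\mathrm T}RP\in\mathcal C^\perp$. Scaling $(Z,P^{\mathrm T}RP)$ by $\bar P^{-1}(I_n\oplus t^{-1}I)$ gives $\iota(Y,R)$ with error at most $4r^2\beta^3t\|Y\|$. Hence

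$$\mathcal C\xrightarrow{\ 4r^2\beta^3t,\ 2r\beta/t\ }\mathcal L,\qquad0<t\le1. \tag{6.3}$$

Compose the three relations by lemma 5(b), choosing $t$ first in (6.3), then in (6.2), then in (6.1). Each value can be a fixed power of $\delta/(2r\beta)$. □

Let $N=dk_0r$ and $\rho=\varepsilon/(8N\beta^2)$. Take the scaling $T$ of lemma 16 for $\delta=\rho^8$, and let $\hat q(X)=q_{k_0r}(TXT^*)$. Define

$$\hat G=G\oplus\rho I,\qquad\hat C=C\oplus\rho I,\qquad\hat f(X)=\langle\hat C,X\rangle+\tfrac12\hat q(X-\hat G).$$

Let $v$ be the optimal value of (SDP). We will use

$$0\le v\le\langle C,G\rangle\le N\beta^2=\frac{\varepsilon}{8\rho},\qquad\|\hat G\|,\|\hat C\|\le\frac1{8\rho},\qquad\hat G,\hat C\succeq\rho I.$$

**Lemma 17.** *The minimum of $\hat f$ over $X\succeq0$ is at most $v+\varepsilon/4$. Suppose that $X\succeq0$ and $\hat f(X)\le v+\varepsilon/2$, and let $Y'$ be the orthogonal projection of $\mathrm{Re}\,X_\bullet$ onto $G+\mathcal L$. Then $(1-\rho)Y'+\rho G$ is $\varepsilon$-optimal for* (SDP).

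*Proof.* Since $C\succ0$, (SDP) has a solution $Y^\star$, and $\|Y^\star\|\le\beta v$. The point $Y=(1-\rho)Y^\star+\rho G$ satisfies

$$Y\succeq\rho^2I,\qquad\|Y-G\|\le\rho^{-2},\qquad\langle C,Y\rangle\le v+\varepsilon/8.$$

By (2.3), there is a $\Delta$ with $\|\Delta-\iota(Y-G)\|\le\rho^6$ and $\hat q(\Delta)\le2\rho^4$. Its Hermitian part satisfies the same bounds, so we take $\Delta$ Hermitian. Then $\hat G+\Delta\succeq0$ and

$$\hat f(\hat G+\Delta)\le v+\varepsilon/8+N\rho^2+\rho^5+\rho^4\le v+\varepsilon/4.$$

For the second assertion, $\hat f(X)\le1/(4\rho)$. Hence $\|X-\hat G\|\le\rho^{-2}$ and $\hat q(X-\hat G)\le1/(2\rho)$. By (2.4),

$$\mathrm{dist}(X_\bullet,G+\mathcal L)\le\rho^6+\rho^{7/2}\le\rho^3.$$

The set $G+\mathcal L$ is closed under complex conjugation. So $Y'$ is real and lies within $\rho^3$ of $\mathrm{Re}\,X_\bullet\succeq0$. Therefore $(1-\rho)Y'+\rho G\succeq(\rho^2-\rho^3)I$ is feasible. Its value is at most $\hat f(X)+\rho^2+\varepsilon/8\le v+\varepsilon$. □

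In the variable $TXT^*$, minimizing $\hat f$ is the instance of $(\mathrm{QSDP}_{k_0r})$ with data $T\hat GT^*$ and $T^{-*}\hat CT^{-1}$. Lemma 16 bounds these matrices and their inverses. The matrix $T$ is a product of the explicit scalings in (6.2) and (6.3) and a matrix $T_0\otimes I_r$ from (6.1), where $T_0$ has order $dk_0$. Computing $Y'$ is a least-squares problem in at most $r$ unknowns. This proves theorem 3(b).

## 7. Solution calculation for elementary patterns

For types II and III, put $K=U_1\cap U_2$ and $F=U_1+U_2$. Then all three types satisfy

$$[K,F]\subseteq\mathcal N,\qquad[K^\perp,F^\perp]\subseteq\mathcal A. \tag{7.1}$$

After a fixed scaling, the coordinates fall into three groups, some possibly empty. The first spans $K$, and the first two span $F$. For types II and III we also arrange that the second group splits into two parts, which together with $K$ span $U_1$ and $U_2$ respectively. Partition matrices of order $dk$ accordingly.

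By (7.1), a feasible $X$ has $X_{23}=G_{23}$ and $X_{33}=G_{33}$, and $q_k(X-G)$ does not depend on $X_{11}$ or $X_{12}$. Put $Z=X_{13}-G_{13}$ and write

$$X=\iota(\tilde X)+L(Z)G_{33}^{-1}L(Z)^*,\qquad L(Z)=\begin{pmatrix}G_{13}+Z\\G_{23}\\G_{33}\end{pmatrix}. \tag{7.2}$$

Here $\tilde X$ is a Schur complement, so $X\succeq0$ if and only if $\tilde X\succeq0$. Define

$$\bar C=C_{22}-C_{21}C_{11}^{-1}C_{12}\succ0,\qquad\bar G=G_{22}-G_{23}G_{33}^{-1}G_{32}\succ0,\qquad J=\begin{pmatrix}-C_{11}^{-1}C_{12}\\I\end{pmatrix}.$$

For a given $Y=\tilde X_{22}\succeq0$, the least value of $\langle C,\iota(\tilde X)\rangle$ is $\langle\bar C,Y\rangle$, attained at $\tilde X=JYJ^*$. The problem is therefore equivalent to

$$\min_{Y\succeq0,\ Z}\ \langle\bar C,Y\rangle+h(Z)+\tfrac12\bar q(Y-\bar G,Z), \tag{7.3}$$

where

$$h(Z)=\langle C,L(Z)G_{33}^{-1}L(Z)^*\rangle,\qquad\bar q(\Delta,Z)=q_k\begin{pmatrix}0&0&Z\\0&\Delta&0\\Z^*&0&0\end{pmatrix}.$$

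The function $h$ is a strictly convex quadratic.

*Types II and III.* Partition $\Delta$, $Y$, $\bar C$ and $\bar G$ according to the two parts of the second group. In type II, $\bar q(\Delta,Z)$ equals $\bar q(0,Z)$ if $\Delta_{12}=0$ and is infinite otherwise. In type III the same holds with the condition that $\Delta_{11}$ and $\Delta_{22}$ vanish. Thus (7.3) separates into a linear system for $Z$ and one of the two-block problems of [2,10] for $Y$.

In type II, use a block diagonal congruence to make $\bar C_{11}$ and $\bar C_{22}$ identities. Let $Y_{12}=\bar G_{12}=P\Sigma Q^*$ be a thin SVD. Testing $Y\succeq0$ on the columns of $\binom{P}{-Q}$ gives $\mathrm{Tr}\,Y\ge2\,\mathrm{Tr}\,\Sigma$. Equality holds for

$$Y_{11}=P\Sigma P^*,\qquad Y_{22}=Q\Sigma Q^*. \tag{7.4}$$

In type III, make $\bar G_{11}$ and $\bar G_{22}$ identities instead. The constraint becomes $\|Y_{12}\|_2\le1$. If $\bar C_{12}=P\Sigma Q^*$ is a thin SVD, the minimum is attained at

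$$Y_{12}=-PQ^*. \tag{7.5}$$

*Type I.* By (5.1) and (1.3), for every $k$,

$$\bar q(\Delta,Z)\ge c_1\|\Delta\|^2,\qquad\bar q(\Delta,0)\le c_2\|\Delta\|^2.$$

In particular, $Z$ ranges over a subspace that does not depend on $Y$. The minimizing $Z$ solves a linear system whose matrix does not depend on $Y$ either. Eliminating $Z$ from (7.3) leaves a quadratic function $g(Y)$ whose Hessian lies between $c_1I$ and $c_2I$.

We use the usual estimate for the projected gradient method. A step of length $1/c_2$ from $Y$ to $Y^+$ satisfies

$$g(Y^+)\le g(Y')+\tfrac12(c_2-c_1)\|Y'-Y\|^2\quad\text{for all }Y'\succeq0.$$

Take $Y'=Y+(c_1/c_2)(Y^\star-Y)$, where $Y^\star$ is the minimizer, and use strong convexity. It follows that each step multiplies $g(Y)-g(Y^\star)$ by at most $1-c_1/c_2$.

**Algorithm 18.** Given an elementary pattern, $G\succ0$, $C\succ0$ and $\varepsilon>0$.

Step 1. Form $\bar C$, $\bar G$ and $J$, and factorize the linear system for $Z$.

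Step 2. For type II or III, obtain $Y$ from (7.4) or (7.5), undo the block diagonal congruence, and go to step 4.

Step 3. Starting from $Y=\bar G$, take $\lceil(c_2/c_1)\log(2+\langle C,G\rangle/\varepsilon)\rceil$ projected gradient steps for $g$.

Step 4. Compute the minimizing $Z$, and return (7.2) with $\tilde X=JYJ^*$.

**Theorem 19.** *Algorithm 18 returns an optimal point for types II and III, and an $\varepsilon$-optimal point for type I, within the operation counts of theorem 3(a).*

*Proof.* Types II and III were settled above. For type I, $g(\bar G)\le f(G)=\langle C,G\rangle$ and $g(Y^\star)\ge0$, so step 3 reduces the error to at most $\varepsilon$. Each gradient needs one solve with the factorization of step 1 and a bounded number of matrix sums and products. Each projection onto the positive semidefinite cone needs one eigendecomposition. □
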